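# THE BOX METHOD FOR LINEAR PROGRAMMING CAN TAKE DOUBLY EXPONENTIALLY MANY ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The box method of Zikan and Cottle is finite on nondegenerate linear programs. This paper counts its iterations, assuming a bounded nondegenerate feasible region, exact arithmetic, and the exact stopping test. For every fixed step fraction $\theta$ and box asymmetry $\mu$, there are problems with $O(k^2)$ variables and constraints, and starting points, all of bit size polynomial in $k$, that require at least $2^{2^k}$ iterations. A doubly exponential upper bound also holds. If $(1+\mu\theta)(1-\theta)^{n-1}\ge1$, where $n$ is the number of variables, the count is polynomial in $n$, $\mu$, a condition number, and the logarithms of the initial slacks. This threshold is sharp in every fixed dimension $n\ge2$.

## 1. Introduction.

The box method of Zikan and Cottle (1987) is an interior-point algorithm that finds its direction by optimizing over a parallelepiped built on the nearest independent constraints. Its authors proved that it stops after finitely many steps when the limiting vertex is nondegenerate. They also suggested that lengthening the box toward the interior might help. The present paper asks how large that finite number can be, and how long the box must be to reduce it.

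It is shown that, for any fixed parameters, the number of iterations can be $2^{2^{\Omega(\sqrt n)}}$ on a nondegenerate combinatorial $n$-cube with data and starting point of polynomial size. Listing all $2^n$ vertices would be far quicker. The cause is that a box step sees only the signs of the multipliers. A slack that has been shrinking for $t$ iterations needs a time proportional to $t$ to recover, and these delays compound. Sufficiently asymmetric boxes prevent the compounding, and the asymmetry required is determined exactly.

The familiar worst cases in linear programming are singly exponential in the dimension. They include those of Klee and Minty (1972) for the simplex method and of Allamigeon, Benchimol, Gaubert, and Joswig (2018) for log-barrier methods. Megiddo and Shub (1989) studied interior trajectories that follow the boundary. Compounding delays are known in nonconcave settings: see Li, Wei, Chi, and Chen (2023) on policy gradient methods, and Panageas, Patris, Skoulakis, and Cevher (2023) on fictitious play.

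The closest result is that of Anagnostides, Panageas, Patris, and Sandholm (2026), who obtain a doubly exponential bound for fictitious play in a potential game. Their example has an exponentially long path with just one improving move at each vertex. That device is unavailable in linear programming. A nondegenerate vertex with one improving edge is optimal on the facet which that edge leaves, so an ascending path has at most one such vertex per facet. The construction below must therefore offer many improving moves and control which is taken first. It adapts the counter of Melekopoglou and Condon (1994) and the slowly closing cycles of Friedmann (2009), Fearnley (2010), and Friedmann, Hansen, and Zwick (2011).

Section 2 states the assumptions and the algorithm. Upper bounds are proved in Section 3, and the sharpness of the threshold in Section 4. The hard problems are constructed in Section 5 and analyzed in Section 6.

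## 2. Formulation, Assumptions, and the Algorithm.

Consider the problem

$$\text{maximize } c^{\mathrm T}x\quad\text{subject to } Ax\le b, \tag{1}$$

with $A\in R^{m\times n}$, feasible region $X$, and slack vector $w(x)=b-Ax$. It is assumed throughout that

(A1) the rows of $A$ have unit Euclidean length;

(A2) $X$ is bounded and has an interior point;

(A3) exactly $n$ constraints are tight at each vertex of $X$.

Bit sizes refer to rational data before the normalization (A1). A *basis* is a set $E$ of $n$ independent rows, and it has *minimum weight* if it minimizes $\sum_{i\in E}w_i$. The input includes an interior point and numbers $0<\theta<1$ and $\mu\ge1$.

### Algorithm: The Box Method

**Step 1.** Put $w=w(x^t)$ and choose a minimum-weight basis $E$.

**Step 2.** Compute the multipliers $y^{\mathrm T}=c^{\mathrm T}A_{E\cdot}^{-1}$. Find $z$ such that, for $i\in E$, $A_{i\cdot}z=w_i$ if $y_i\ge0$ and $A_{i\cdot}z=-\mu w_i$ if $y_i<0$.

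**Step 3.** Put $q=Az$, $\rho=\min\{w_i/q_i:q_i>0\}$, and $\sigma=\theta\rho$.

**Step 4.** If $\rho=1$ and $y\ge0$, stop with the optimal vertex $x^t+z$. Otherwise put $x^{t+1}=x^t+\sigma z$ and repeat.

### Comments on the Algorithm.

1. *Conventions.* This is Algorithm I of Zikan and Cottle with the boxes of their third comment; $\mu=1$ gives symmetric boxes. Ties in Step 1 may be broken arbitrarily. Arithmetic is exact, and their optional approximate stopping criterion is not used. Implied constants may depend on $\theta$ and, from Section 4 on, on $\mu$.

2. *Effect of a step.* A basic slack is multiplied by $1-\sigma$ if $y_i\ge0$ and by $1+\mu\sigma$ otherwise. No slack falls below $1-\theta$ times its former value. The objective rises by at least $\sigma|y_i|w_i$ for each $i\in E$. If some $y_i\ge0$, then $\rho\le1$. It is convenient to write

$$\alpha=-\ln(1-\theta),\qquad \beta=\ln(1+\mu\theta),\qquad \gamma=\alpha/\beta,\qquad r=1+\gamma .$$

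3. *Condition number.* Let $H\ge2$ be the least number with the following properties. All nonzero slacks at vertices, and all nonzero entries of $AA_{E\cdot}^{-1}$ and $c^{\mathrm T}A_{E\cdot}^{-1}$ for all bases $E$, lie between $1/H$ and $H$ in absolute value; and the objective varies by at most $H$ over $X$. By Cramer's rule, $\log H$ is polynomially bounded in the bit size. For fixed $n$ and integer data, $H$ is polynomially bounded in the largest entry.

## 3. Upper Bounds.

Put

$$\epsilon_1=\frac1{(n+1)H},\qquad \epsilon=\frac{\epsilon_1}{2\mu nH},\qquad \sigma_0=\frac{\theta}{\mu nH}.$$

Row $i$ is *small* if $w_i<\epsilon$, and its *depth* is $d_i=\max\{0,\ln(\epsilon/w_i)\}$. An iteration is *quiet* if $n$ rows are small and some multiplier is nonnegative. Otherwise it is *busy*. Part (b) of the first lemma is a quantitative form of Lemma 3 of Zikan and Cottle.

**Lemma 1.** (a) *The rows with $w_i<\epsilon_1$ are tight at a common vertex and belong to every minimum-weight basis.*

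(b) *In every iteration, $\sigma\ge\sigma_0$.*

(c) *In a quiet iteration, $E$ is the basis of a vertex, $\rho=1$, and no nonbasic row becomes small.*

**Proof.** Write $x$ as a convex combination of at most $n+1$ vertices, and let $v$ have the largest weight. If $w_i(x)<\epsilon_1$, then $w_i(v)<1/H$, so $w_i(v)=0$. By (A3), these rows are independent.

Let $h\notin E$. If row $i\in E$ occurs in the expansion of row $h$ in the basis, then $w_i\le w_h$, since otherwise an exchange would lower the weight. Hence $w_h<\epsilon_1$ would contradict the independence just proved. This gives (a). It also gives $q_h\le\mu nHw_h$, and thus (b).

If $n$ rows are small, every nonbasic row has $w_h\ge\epsilon_1$ and $q_h\le\mu nH\epsilon=\epsilon_1/2$. Its ratio in Step 3, if it has one, is at least 2. Part (c) follows. ■

**Remark.** In one iteration a depth rises by at most $\alpha$, and if $\rho\le1$ it falls by at most $\beta$. In a quiet iteration a basic depth rises by $\alpha$ if $y_i\ge0$; otherwise it falls by $\beta$ or to zero. Consecutive quiet iterations have the same basis. The method can stop only with the basis of an optimal vertex, and this basis contains all the small rows.

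**Lemma 2.** *There are at most $B=(\mu nH)^{O(1)}$ busy iterations.*

**Proof.** Put $\Gamma=\sigma_0\epsilon/(4H)$. At most $H/\Gamma$ iterations raise the objective by $\Gamma$ or more. Call the other nonfinal iterations *weak*. Define

$$\Psi(x)=\min_E\sum_{i\in E}\max\{w_i(x),\epsilon/2\}\in[0,nH].$$

A minimum-weight basis attains this minimum, because the greedy algorithm depends only on the order of the weights.

In a weak iteration, each basic row with $y_i\neq0$ has $\sigma w_i<\Gamma H=\sigma_0\epsilon/4$. Its slack is therefore below $\epsilon/4$ before the step and below $\epsilon/2$ after it. The other basic slacks shrink. Thus $\Psi$ does not rise, and it falls by at least $\sigma_0\epsilon/2$ if some basic row is not small.

It remains to consider a busy iteration in which all basic rows are small, so that all multipliers are negative. If $w^*$ is the largest basic slack, then $\rho\ge\epsilon_1/(\mu nHw^*)$. The objective rises by at least $\sigma\mu w^*/H\ge\theta\epsilon_1/(nH^2)\ge\Gamma$, so the iteration is not weak.

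Consequently a run of weak iterations contains at most $2nH/(\sigma_0\epsilon)$ busy ones, and there are at most $1+H/\Gamma$ such runs. ■

**Theorem 1.** *Let $D_0$ be the sum of the depths at the starting point, and let $N$ be the number of iterations. Then*

(i) $N\le(1+D_0)\,2^{(\mu nH)^{O(1)}}$;

(ii) $N\le(1+D_0)(\mu nH)^{O(1)}$ *if*

$$(1+\mu\theta)(1-\theta)^{n-1}\ge1. \tag{2}$$

**Proof.** Let $D$ be the current sum of the depths. At most $n$ rows are small, so $D$ rises by at most $n\alpha$ per iteration.

There are at most $B+1$ maximal runs of quiet iterations, each with a fixed basis. A run without a negative multiplier stops the method at once. Any other run lasts at most $1+D/\beta$ iterations, with $D$ measured at its start. Hence each run and each busy iteration multiplies $1+D$ by at most $1+n\alpha+n\gamma$. This proves (i).

Condition (2) says that $(n-1)\alpha\le\beta$. Then $D$ cannot rise in a quiet iteration that is followed by another. Thus $D\le D_0+n\alpha(2B+1)$ throughout, and (ii) follows. ■

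For fixed $\mu$, part (i) is doubly exponential in a polynomial of the input size. Condition (2) can be met with $\mu=2^{O(n)}$, and the bound is then singly exponential.

## 4. Sharpness of the Threshold.

Lemma 2 can be improved greatly when the iterates travel along an edge. Put $Z=\ln(16nH^3/\theta)$.

**Lemma 3.** *Let $S$ be the set of $n-1$ rows tight along an edge on which the objective is not constant. There are at most $B_1=O(m\log(nH))$ busy iterations in which $\rho\le1$ and all rows of $S$ have depth at least $Z$ both before and after the step.*

**Proof.** Let $\hat x^t$ be the point on the line of the edge with the same objective value as $x^t$. Since the objective rises, each $\hat w_h=w_h(\hat x^t)$ is monotone in $t$.

Suppose the rows of $S$ have depth at least $Z$, so that their slacks are at most $\epsilon_2=\theta\epsilon/(16nH^3)$. Let $S\cup\{j\}$ be the basis of an endpoint of the edge. Its multiplier $y_j$ is nonzero, so the equation $c^{\mathrm T}(x^t-\hat x^t)=0$ gives $|w_j-\hat w_j|\le nH^2\epsilon_2$. Expanding row $h$ in this basis then gives

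$$|w_h-\hat w_h|\le2nH^3\epsilon_2=\theta\epsilon/8\qquad\text{for all }h. \tag{3}$$

In each iteration being counted, some slack $w_h\ge\epsilon$ changes by at least $\theta w_h$. If $\rho<1$, take a row attaining the minimum in Step 3; it is nonbasic and hence not small. If $\rho=1$, take a basic row that is not small. One exists, since otherwise the iteration would be quiet or have $\rho\ge2$.

By (3), $\hat w_h$ starts the step in $[\epsilon/2,2H]$ and changes by at least the fraction $\theta/2$ of its value. By monotonicity this happens $O(\log(H/\epsilon))$ times for each $h$. ■

**Theorem 2.** *Fix $n\ge2$, $\theta$, and $\mu$ so that (2) fails. For all large $m$ there is a problem with $m$ constraints satisfying (A1)–(A3), and a starting point, such that $H$ and $D_0$ are polynomial in $m$ and $N\ge2^{\Omega(m)}$.*

**Proof.** Put $p=n-1$ and $J=m-p-2$. Let $[j]\in\{1,\dots,p\}$ be congruent to $j$ modulo $p$. The problem, before normalization, is

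$$\begin{aligned}\text{maximize}\quad&4pJx_n-x_1-\dots-x_p\\ \text{subject to}\quad&2jx_n-x_{[j]}\le j^2\quad(j=1,\dots,J),\\ &x_i\le4J^2\quad(i=1,\dots,p),\qquad 1\le4x_n\le4J+1.\end{aligned}$$

Call the first $J$ constraints rows $1,\dots,J$. They bound each $x_i$, $i\le p$, from below by a convex function of $x_n$ that stays under $4J^2$. The breakpoints of these functions are the distinct numbers $j+p/2$. Hence (A2) and (A3) hold, and $H$ is polynomial in $J$.

For $j\le J-p$, rows $j,\dots,j+p$ define a vertex $v_j$. Its multipliers, before normalization, satisfy $y_i=1$ for $j<i<j+p$, together with $y_j+y_{j+p}=1$ and $\sum2iy_i=4pJ$. Thus $y_{j+p}\ge J$, and $y_j$ is the only negative multiplier. The rows $S_j=\{j+1,\dots,j+p\}$ define the edge from $v_j$ to $v_{j+1}$.

Every basis containing $S_j$ has a positive multiplier, and hence gives $\rho\le1$. Indeed, if the upper bound on some $x_i$, $i\le p$, is nonbasic, the multipliers of the basic rows involving $x_i$ sum to 1. Otherwise $p=1$, and row $j+1$ has multiplier $4J/(2j+2)$.

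Start where rows $1,\dots,p+1$ have unnormalized slack $2^{-F}$, with $F$ chosen below. Let *stage $j$* begin at the first quiet iteration at $v_j$, and let $T_j$ be the length of the quiet run beginning there. Then $\beta T_j$ is at least the depth of row $j$ at the start of the stage. Each row of $S_j$ gains depth $\alpha T_j$ during this run.

Suppose that $j<J-p$ and $\alpha T_j\ge Z+\beta(B_1+1)$. Further quiet iterations at $v_j$ only deepen these rows, and a busy iteration costs them at most $\beta$. By induction and Lemma 3, they keep depth at least $Z$, and at most $B_1$ busy iterations occur, until there is a quiet iteration at $v_{j+1}$. Such an iteration must occur, because the method is finite and neither endpoint is optimal. Each row of $S_j$ therefore gains at least $\alpha T_j-\beta B_1$ during stage $j$. It follows that

$$T_j\ge\gamma(T_{j-1}+\dots+T_{j-p})-pB_1\qquad(j>p), \tag{4}$$

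provided the supposition holds in the earlier stages.

Since (2) fails, $p\gamma>1$. Choose $\phi>1$ and $\delta>0$ with $\gamma\sum_{i=1}^p\phi^{-i}\ge1+\delta$. Choose $T=O(J\log J)$ with $\delta T\ge pB_1$ and $\alpha T\ge Z+\beta(B_1+1)$. Finally choose $F=O(J\log J)$ so that the initial depths of rows $1,\dots,p+1$ exceed $\beta\phi^{p+1}T$. Induction using (4) gives $T_j\ge\phi^jT$ for all $j\le J-p$. ■

**Remark.** With symmetric boxes, (2) fails for every $\theta$ and every $n\ge2$. Exponentially many iterations are then needed even on well-conditioned polygons.

## 5. Construction of the Hard Problems.

The problems come from Markov decision processes with $n$ states and two actions per state. Each action has a reward and a distribution over the states and a *sink*. A *policy* chooses one action at each state. Suppose every policy reaches the sink with probability one. Let $V(s)$ be a policy's expected total reward from $s$. Let $Q(a)$ be the reward of action $a$ plus the expected value of $V$ after it. A state *prefers* an action if that action has the strictly larger $Q$.

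The following facts are standard; see Kallenberg (1983). Give each action a flow $f_a\ge0$, require outflow minus inflow to equal 1 at every state, and maximize the total reward. The feasible region is a combinatorial cube whose vertices are the policies. At a vertex, used actions have $f_a\ge1$ and unused ones have $f_a=0$. The reduced cost of an unused action $a$ at $s$ is $Q(a)-V(s)$.

Take as variables the flows of the actions unused by an initial policy $\pi^0$, eliminate the other flows, and normalize. This gives a problem (1) with $m=2n$ that satisfies (A1)–(A3). At a vertex, the row of an unused action has a negative multiplier if that action is preferred, and a positive one if the other action is preferred.

The process below is a binary counter in which each bit can change only after a cycle, called a gate, has closed. Lower bits have shorter gates, and every change of a bit undoes the progress of the other gates.

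Fix $k\ge2$ and an integer $\nu$ with $r^{\nu-1}\ge32$. Put

$$\kappa=2^{-k},\quad\eta=\kappa/16,\quad\lambda=\eta\kappa/4,\quad\omega=\lambda\kappa/2,\quad\zeta=\omega/(4\nu k+3\nu).$$

There are four kinds of states. Rewards not mentioned are zero.

1. *The anchor.* Both actions lead to the sink, with rewards 1 and 0. No action leads to the anchor.

2. *The line $p_1,\dots,p_L$.* At $p_j$, *exit* leads to the sink with reward $j-L-1$. *Pass* leads to $p_{j-1}$ or, when $j=1$, to the sink with reward 1. The length $L$ is chosen in Section 6.

3. *The selectors $s_1,\dots,s_k$.* The action $\xi_i=\pm$ at $s_i$ leads to the first state of the gate $G_i^\pm$. This gate is then *selected*, and the other is *spare*. Define distributions by

$$P_k^+=p_L,\qquad P_k^-=\text{sink},\qquad P_{i-1}^+=s_i,\qquad P_{i-1}^-=\tfrac12(P_i^++P_i^-).$$

4. *The gates.* $G_i^\pm$ has states $g_1,g_2,\dots$, divided into a first *bank* followed by a second. The bank sizes are $(\nu,\nu)$ for $i=1$ and $(4\nu i,3\nu)$ for $i\ge2$.

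   *Pass* leads from $g_j$ to $g_{j-1}$. From $g_1$ it leads to the last state with probability $1-\lambda$, and *leaks* to $P_i^\pm$ with probability $\lambda$.

   *Exit* at $g_j$ has reward $-5\eta+j\zeta$. It leads to $s_i$ with probability $1-2\eta$ and to the sink with probability $\eta$. With the remaining probability $\eta$ it leads to $P_0^-$ from the first bank and to $P_0^+$ from the second.

Thus $n=L+O(k^2)$. A walk in a gate eventually exits or leaks. An exit can reach the sink, and a leak leads to a higher selector, the line, or the sink. Hence every policy reaches the sink.

A gate is *closed* if all its states pass. A policy is *standard* if all selected gates are closed and either $p_L$ exits or the whole line passes. For a standard policy, put $\delta_i=V(P_i^+)-V(P_i^-)$, where $V$ is extended linearly. Then $\delta_k=-1$ if $p_L$ exits, and $\delta_k=1$ otherwise. Moreover,

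$$V(s_i)=V(P_i^{\xi_i})\in[-1,1],\qquad\delta_{i-1}=\xi_i\delta_i/2,\qquad|\delta_i|=2^{i-k}. \tag{5}$$

Bit $i$ is *right* if $\delta_{i-1}>0$ and *wrong* otherwise. The *index* of the policy is the sum of $2^{i-1}$ over the wrong bits. By (5), changing $\xi_i$ reverses the status of bits $1,\dots,i$. Changing the lowest wrong bit therefore lowers the index by one.

In every gate, call the second bank *high* and the first *low* if $\delta_0>0$, and the reverse if $\delta_0<0$. Any change of a selector interchanges high and low. List the states of a spare gate as $u_1,\dots,u_{l+l'}$, with the $l$ low states first and the original order kept within each bank. Pass then leads from $u_j$ to $u_{j-1}$, cyclically.

**Lemma 4.** *The following hold under a standard policy.*

(a) *The states of selected gates prefer pass. Selector $s_i$ prefers to change if bit $i$ is wrong and its spare gate is closed. Otherwise it prefers its present action.*

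*In the spare gate of bit $i$:*

(b) *for $j\ge2$, $u_j$ prefers exit if $u_{j-1}$ exits;*

(c) *the high states prefer exit if the bit is right or some low state exits;*

(d) *if the bit is wrong, $u_j$ prefers pass if $u_1,\dots,u_{j-1}$ pass;*

(e) *if the bit is right, the low states prefer pass when they all pass and the high states all exit.*

**Proof.** The $Q$-value of exit at $g_j$ is

$$e(g_j)=V(s_i)-5\eta+j\zeta+\eta\,[V(P_0^\pm)-2V(s_i)].$$

It lies between $V(s_i)-8\eta$ and $V(s_i)-\eta$. Within a bank it increases with $j$ and varies by at most $\omega$. Every high value exceeds every low value by at least $\eta\kappa-\omega>2\lambda$.

Let $W$ be the value of the distribution to which the gate leaks. If the gate is closed, pass has value $W$. Otherwise, pass at $u$ has value $e(u')$, where $u'$ is the first exiting state after $u$ on the cycle (possibly $u$ itself), plus a term $\lambda(W-e(u'))$ if the leaking arc is crossed. That arc is one of the two arcs between the banks.

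For a selected gate, $W=V(s_i)$. For a spare gate, $W=V(s_i)+|\delta_i|$ if the bit is wrong and $W=V(s_i)-|\delta_i|$ if it is right, where $2\kappa\le|\delta_i|\le1$. The leak term accordingly lies in $(0,2\lambda]$ or in $[-\lambda,-\lambda\kappa]$.

A spare gate that is not closed has value at most $V(s_i)-\eta+2\lambda<V(s_i)$. This proves (a). Parts (b) and (e) follow directly from the comparisons of exit values.

For (c), pass is worse if $u'$ is low, or if $u'$ is reached without leaving the high bank. In the remaining cases every low state passes, so the bit is right. Then either the gate is closed and $W<V(s_i)-8\eta$, or $u'$ is high and the leak costs at least $\lambda\kappa>\omega$.

For (d), pass is better if the gate is closed. Otherwise $u'=u_{j'}$ with $j'\ge j$. If $u_j$ is low and $u'$ is high, pass is again better. If they lie in the same bank, then $e(u')\ge e(u_j)$, and both arcs between the banks are crossed, which adds a positive term. ■

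Under any policy, $p_j$ prefers pass if all earlier line states pass, and prefers exit if $p_{j-1}$ exits. Together with (a) and (d), this shows:

$$\text{no optimal policy has }p_L\text{ exiting or is standard with a wrong bit.} \tag{6}$$

The initial policy $\pi^0$ is the following standard one. The anchor takes reward 1 and the whole line exits. Also $\xi_k=-$ and $\xi_i=+$ for $i<k$, so that all bits are right. In each spare gate the low states pass and the high states exit.

The next lemma shows that a long line does little harm to the conditioning.

**Lemma 5.** $H\le(L\,2^{k^2})^{O(1)}$.

**Proof.** Consider a minor of the matrix of the flow equations. The columns of the line and the anchor have at most one entry $1$, at most one entry $-1$, and no other nonzero entries. The other $O(k^2)$ columns have $\ell_1$-norm at most 2. Expanding the latter in unit vectors leaves totally unimodular matrices, so the minor has absolute value at most $2^{O(k^2)}$.

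Each column is a unit vector minus a transition vector. Only $4k$ distinct transition vectors are fractional, and their entries are multiples of $2^{-O(k)}$. When the minor is expanded by multilinearity, terms with a repeated transition vector vanish. Hence the minor is a multiple of $2^{-O(k^2)}$.

Bordering the matrix by the right-hand side and the rewards worsens these bounds by a factor of at most $(L2^k)^{O(1)}$. The quantities defining $H$ are quotients of such minors, rescaled by row norms, and the row norms are norms of nonzero vectors of such quotients. ■

## 6. The Doubly Exponential Bound.

The method is started at $x=2^{-F}(1,\dots,1)$, with $F$ chosen below. This point is interior when $2^{-F}<\epsilon$. The row of the anchor's worse action is small there, and it has multiplier 1 in every basis containing it. It therefore stays small, and $\rho\le1$ in every iteration.

Let $a$ and $\bar a$ be the two actions of a state. The *commitment* to $a$ at time $t$ is

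$$C_a(t)=d_{\bar a}(x^t)/\alpha,$$

and the state is *committed* to $a$ if $C_a(t)>0$. By Lemma 1(a), no state is committed to both actions. An iteration is quiet exactly when every state is committed, and the commitments then form its policy. The method can stop only at an optimal policy that agrees with all commitments.

Initially all commitments to $\pi^0$ equal $\ln(2^F\epsilon)/\alpha$. Let $t_0$ be the ceiling of this number, and number the iterates from $t_0$. Commitments rise by at most 1 and fall by at most $1/\gamma$ per iteration, so

$$C_a(t)\le t,\qquad C_a(t')\ge C_a(t)-(t'-t)/\gamma\quad(t'\ge t). \tag{7}$$

**Lemma 6.** *Suppose that $a$ is preferred in every quiet iteration in $[t,t')$, and that at most $B'$ iterations there are busy. Let $M\ge(1+\gamma+1/\gamma)(2B'+1)$. Then*

$$C_a(t')-\gamma C_{\bar a}(t')\ge t'-rt-M, \tag{8}$$

$$C_a(t')\ge C_a(t)+t'-t-M\qquad\text{if }C_{\bar a}(t)=0. \tag{9}$$

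**Proof.** The quantity $C_a-\gamma C_{\bar a}$ rises by exactly 1 in a quiet iteration that is followed by another. There are at most $2B'+1$ other iterations, and in each it falls by at most $\gamma+1/\gamma$. At time $t$ it is at least $-\gamma t$ by (7). Both inequalities follow. ■

In what follows, $\Lambda$ is a sufficiently large constant depending only on $\gamma$. It serves to make fixed multiples of $M$ negligible against $t\ge\Lambda M$. The next lemma says that states which must switch in turn multiply the time by essentially $r$ each.

**Lemma 7.** *Suppose Lemma 6 applies within $[t,\bar t\,]$ with the integer $M\ge1$, where $t\ge\Lambda M$. Let $u_1,u_2,\dots$ be finitely many states, each with an old and a new action, and each with commitment at least $t/2$ to the old action at time $t$. Suppose that in every quiet iteration in $[t,\bar t\,)$, the state $u_j$ prefers new if all its predecessors use new, and prefers old if $j\ge2$ and $u_{j-1}$ uses old.*

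*Put $\tau_0=t$. Let $\tau_j$ be the first time in $[t,\bar t\,]$ at which $u_j$ is not committed to old, or $\infty$ if there is none. Then:*

(a) *for $t\le t'\le\min\{\tau_{j-1},\bar t\}$, the commitment of $u_j$ to old is at least $t'-t/2-M$;*

(b) *if $\tau_j$ is finite, then $\tau_j\ge r^jt/4$ and $\tau_j-\tau_{j-1}\ge\gamma r^{j-1}t/4$;*

(c) *for $\tau_j\le t'\le\bar t$, the commitment of $u_j$ to new is at least $t'-\tau_j-M$;*

(d) $\min\{\tau_j,\bar t\}\le2r^jt$.

**Proof.** Part (a) is (9). If $\tau_j$ is finite, (a) and (7) give

$$\tau_j-\tau_{j-1}\ge\gamma(\tau_{j-1}-t/2-M).$$

Hence $\tau_j-t/2-M\ge r^j(t/2-M)\ge r^jt/4$, and (b) follows.

Assume (c) for the predecessors of $u_j$. They are all committed to new from time $t_1=\tau_{j-1}+M+1$ on, so $u_j$ prefers new from then on. By (b), $t_1\le\tau_j$, and (9) gives (c) for $u_j$.

By (8), $u_j$ cannot be committed to old at time $\lceil rt_1+M\rceil$, if that time is at most $\bar t$. Thus $\min\{\tau_j,\bar t\}\le r(\min\{\tau_{j-1},\bar t\}+2M+2)$. With $M'=2r(M+1)/\gamma\le t$, induction gives $\min\{\tau_j,\bar t\}+M'\le r^j(t+M')$. This proves (d). ■

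From now on, $M=\lceil(1+\gamma+1/\gamma)(2B+1)\rceil$, with $B$ as in Lemma 2. This value is valid in Lemma 6 on every interval.

**Definition.** A time $t\ge\Lambda M$ is a *checkpoint* if the following hold.

(C1) Every line state is committed to pass, every selector is committed, and every state of a selected gate is committed to pass. These commitments all exceed $M$.

(C2) For each wrong bit, every low state of its spare gate has commitment at least $t/2$ to exit.

The states named in (C1) are called the *frame*. Their commitments determine the wrong bits and the index.

**Lemma 8.** *A checkpoint $t$ of index $I\ge2$ is followed by a checkpoint $t^+\ge8t$ of index $I-1$.*

**Proof.** Let $i$ be the lowest wrong bit. Let $l$ and $l'$ be the sizes of the low and high banks of its spare gate, and put $R=r^{l+l'+1}$. If $i=1$, the second banks are low; otherwise the first banks are low. In either case $l\ge\nu$, and the low banks of all higher bits have at least $l+l'+\nu$ states.

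Call the frame states *guards*, and likewise the last low state of the spare gate of each wrong bit other than $i$. Let $\bar t$ be the earlier of $\lfloor7Rt\rfloor$ and the first time at which a guard loses the commitment it had at $t$. Before $\bar t$, every quiet policy is standard with index $I$, and by (6) the method cannot stop.

*The other bits wait.* By Lemma 4(a) and (9), each frame state other than $s_i$ has commitment greater than $t'-t$ at each $t'\in[t,\bar t\,]$. By Lemma 4(b,d), Lemma 7 applies to the low bank of the spare gate of any wrong bit. For a bit other than $i$, the last low state cannot lose its commitment before time $r^{l+l'+\nu}t/4\ge8Rt$. Thus $s_i$ is the only guard that can fail by time $\bar t$.

Also, by Lemma 4(c) and (8), the high states of the spare gates of all bits other than $i$ satisfy

$$C_{\rm exit}(\bar t\,)\ge\bar t-rt-M. \tag{10}$$

*The low bank of bit $i$ closes.* Apply Lemma 7 to this bank. Before $\tau_l$, the selector $s_i$ prefers its present action and the high states of its spare gate prefer exit. If $\tau_l$ were infinite, no guard would fail, and $\bar t=\lfloor7Rt\rfloor$ would contradict Lemma 7(d). Hence

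$$8rt\le r^lt/4\le\tau_l\le2r^lt.$$

By (8) and (9), $s_i$ and these high states have commitments at least $\tau_l-rt-M\ge7\tau_l/8-M$ at time $\tau_l$. Put $t_1=\tau_l+M+1\le3r^lt$. By (7), these commitments remain at least $t_1/2$ up to time $t_1$. In particular, $t_1<\bar t$. By Lemma 7(c), all the low states are committed to pass throughout $[t_1,\bar t\,]$.

*The high bank closes and $s_i$ is released.* By Lemma 4(a,b,d), Lemma 7 applies on $[t_1,\bar t\,]$ to the sequence $u_{l+1},\dots,u_{l+l'},s_i$. Since $s_i$ is a guard, part (d) gives $\bar t\le2r^{l'+1}t_1\le6Rt$. Therefore $s_i$ loses its commitment at $\bar t$. By parts (b) and (c), every state of the spare gate then has commitment at least $\gamma t/4-M$ to pass.

*The next checkpoint.* Put $t^+=\bar t+2M+1\ge8t$. By (7), no commitment falls by more than $(2M+1)/\gamma$ during $[\bar t,t^+]$. The frame states other than $s_i$, and the states of the newly closed gate, therefore keep commitments greater than $M$.

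Every policy that agrees with these commitments is standard, with index $I$ or $I-1\ge1$. By (6), the method does not stop. Under either index $s_i$ prefers the newly closed gate, so by (9) its commitment to that gate exceeds $M$ at time $t^+$. This is (C1), with index $I-1$.

Bit $i$ is now right, and the other bits have the same spare gates as before. Their former high banks are now low. Since $\bar t\ge8rt$, (7) and (10) give (C2). ■

It remains to reach a first checkpoint. The difficulty is that $M$ may be exponentially large, whereas the starting point must have polynomial size. The line bridges this gap.

**Lemma 9.** *There are $L=O(k^2)$ and $F=k^{O(1)}$ for which the method reaches a checkpoint of index $2^k-1$ at a time at least $2t_0$.*

**Proof.** By Lemmas 2 and 5, $M\le(L2^{k^2})^{O(1)}$. Hence some $L=O(k^2)$ satisfies $r^{L-1}\ge\Lambda^2M$. The numbers $B_1$ and $Z$ of Lemma 3 are then polynomial in $k$, and so is

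$$M_0=\lceil(1+\gamma+1/\gamma)(2LB_1+3)\rceil .$$

Choose $F=k^{O(1)}$ so that $t_0\ge\Lambda(M_0+Z/\alpha)$.

Let $\bar t$ be the first time at which $p_L$ or a state outside the line loses its initial commitment, or at which $LB_1+1$ busy iterations have been completed. By (6) the method cannot stop before $\bar t$, so $\bar t$ is finite by Theorem 1. Within $[t_0,\bar t\,]$, Lemma 6 holds with $M_0$ in place of $M$.

By Lemma 4(a,c,e), all states outside the line prefer their initial actions in the quiet iterations before $\bar t$. By (9), their commitments at time $t'\le\bar t$ are at least

$$t'-t_0/2-M_0. \tag{11}$$

Lemma 7 applies to $p_1,\dots,p_L$, with exit old and pass new.

In a busy iteration $t'<\bar t$, some state is uncommitted. By (11) it is a line state $p_j$, and Lemma 7(c) gives $\tau_j\le t'\le\tau_j+M_0$. Consider the times $t'$ and $t'+1$. By Lemma 7(b,c), the earlier line states have commitments at least $\gamma t_0/4-M_0$ to pass. By Lemma 7(a) and (7), the later ones have commitments at least $t_0/4-(M_0+1)/\gamma$ to exit. These numbers, and (11), all exceed $Z/\alpha$.

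The $n-1$ commitments just listed specify an edge that depends only on $j$. The objective is not constant on it, since $p_j$ prefers pass. By Lemma 3, at most $B_1$ busy iterations belong to each $j$. So at most $LB_1$ occur before $\bar t$, and it follows that $\bar t=\tau_L\ge r^Lt_0/4$.

At time $\bar t$, the states $p_1,\dots,p_{L-1}$ have commitments at least $\gamma r^{L-1}t_0/4-M_0\ge\gamma\Lambda^2M/8$ to pass. The states outside the line have commitments at least $3\bar t/4$ by (11). Put $t^+=\bar t+2M+1$. By (7), all these commitments exceed $M$ throughout $[\bar t,t^+]$, and those outside the line exceed $t^+/2$.

During this interval $p_L$ prefers pass. When it passes, all the $\delta_i$ are reversed, so every bit is wrong and the former high banks are low. By (6) the method does not stop, and by (9) the commitment of $p_L$ to pass exceeds $M$ at time $t^+$. Thus $t^+$ is the required checkpoint. ■

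**Theorem 3.** *Fix $0<\theta<1$ and $\mu\ge1$. For every $k\ge2$ there is a linear program satisfying (A1)–(A3), with an interior starting point, such that:*

(i) *it has $n=O(k^2)$ variables and $2n$ constraints, and its feasible region is a combinatorial cube;*

(ii) *the data and the starting point have bit size polynomial in $k$;*

(iii) *the box method performs at least $2^{2^k}$ iterations, however ties are broken.*

**Proof.** Take the problem of Section 5 with $L$ and $F$ as in Lemma 9. Assertions (i) and (ii) follow from the construction. Starting from the checkpoint given by Lemma 9, apply Lemma 8 a total of $2^k-2$ times. The last checkpoint occurs no earlier than time $2t_0\,8^{2^k-2}$. The number of iterations is therefore at least $8^{2^k-2}\ge2^{2^k}$. ■

**Remark.** Theorems 1 and 3 show that, for fixed $\theta$ and $\mu$, the worst-case value of $\log\log N$ under (A1)–(A3) lies between two positive powers of the input size. The best exponent is not determined here.
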